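# Sharp Approximability Bounds for Optimal Control of Cascading Failure in DC Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study load shedding during a cascade in a DC network, under the deterministic rule that all overloaded links are removed in each round. The goal is to maximize the load served when the failures stop. Except in the last result below, there is no deadline for stopping them. The shape of a network is a graph obtained by merging parallel links and then links in series. For every shape with one supply node and one demand node, we show that the best polynomial-time approximation ratio, unless P = NP, is exactly the size $\beta$ of the largest minimal cut between the two nodes. It is attained by shedding load only once. For every fixed shape, with any number of supply and demand nodes, and every fixed $\varepsilon>0$, a $(1-\varepsilon)$-optimal control can be found in time $m^{O(\log^2(mW))}$, up to a polynomial factor, and it sheds load only in the first $O(\log^2(mW))$ rounds. Here $m$ is the number of links and $W$ is the ratio of the largest to the smallest link weight. For every ratio below $\beta$, this order of the number of rounds is necessary even when $W\le m$, and so is the exponent under the Exponential Time Hypothesis. For unrestricted shapes, ratio $m$ is achievable, while ratio $m^{1-\varepsilon}$ is NP-hard already for two-terminal series-parallel networks with polynomially bounded $W$. If a deadline is part of the input, ratio $2^m$ is NP-hard even when the shape is a ring.

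## I. Introduction

When an overloaded transmission line trips, its flow moves to other lines, which may trip in turn. An operator can intervene by shedding load between successive rounds of failures. Stopping the cascade immediately is often a poor choice, because the loss of a weak line can raise the load that the remaining network supports. The operator therefore has to steer the cascade, using a control that can only decrease.

Bienstock formulated this problem in [2] and gave an exact algorithm for proportional load shedding, which is polynomial for a fixed number $N$ of rounds. The analysis in [3] bounds the number of breakpoints of the value function by $m!/(m-N)!$ for $m$ links. Ba and Savla [1], whose model we use, gave an exact algorithm for general controls, based on a search over the reachable sequences of active link sets. They also decomposed the problem for tree reducible networks into problems on subnetworks with one supply node and one demand node. For two nodes joined by parallel links and a long enough horizon, they proved that a constant control is optimal. To our knowledge, neither approximation guarantees nor complexity lower bounds have been established for the general problem.

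The known hardness results concern different decisions. In [4], an attacker selects the initial failures. In transmission switching [5], [6], the operator selects the links to be removed. Here nobody selects links. With one supply node and one demand node, the whole decision is one non-increasing sequence of numbers.

We ask how much of the benefit of multi-round control an efficient algorithm can obtain. The answer depends on the *shape* of the network, in which a chain of groups of parallel links counts as one edge. The relevant parameter is the largest size $\beta$ of a minimal cut separating a supply node from a demand node, known in graph theory as a largest $st$-bond [7]. The paper makes three contributions, all for the problem without a deadline.

First, for every two-terminal shape, a constant control achieves a fraction $1/\beta$ of the optimum, and achieving any larger constant fraction is NP-hard. For example, the threshold for a ring is exactly 2.

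Second, we determine the cost of beating this threshold. For every fixed shape, with any number of terminals, any load that can be kept in service for $O(\log^2(mW))$ rounds can be served permanently after a small loss. Here $W$ is the ratio of the extreme link weights. This gives an approximation scheme with running time $m^{O(\log^2(mW))}$, up to a polynomial factor. For ratios below $\beta$, the order of the number of rounds is optimal, and so is the exponent under the Exponential Time Hypothesis (ETH) [8].

Third, for unrestricted shapes, a constant control achieves ratio $m$. Ratio $m^{1-\varepsilon}$ is NP-hard even for two-terminal series-parallel networks with polynomially bounded $W$. These networks are tree reducible and have a scalar control, so neither tree reducibility nor a low-dimensional control space makes the problem tractable.

We also show that a deadline makes even ratio $2^m$ NP-hard on every shape with $\beta\ge2$.

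Several ingredients are borrowed. The order in which parallel links fail is taken from [1, Section III-A], and is familiar from fiber bundle models [9]. The comparison of a widest path with a maximum flow is classical [10]. Growth of effective resistance is used to limit edge removals in [11]. Grouping the variables of a formula is a standard route to quasi-polynomial lower bounds; see, e.g., [12]. The main new ingredients are a stabilization argument (Proposition 1), a chain of parallel links that tests its own flow history against a formula (Lemma 4), and a network that collapses unless this test is passed (Proposition 2).

Throughout, $[n]=\{1,\dots,n\}$ and $\mathbf e_v$ is the unit vector of node $v$. For a vector $u$ indexed by nodes, $\|u\|:=\frac12\sum_v|u_v|$ is its *load*. The set $\operatorname{cube}(p)$ consists of all $u$ such that $u_v$ lies between $0$ and $p_v$ for every $v$. The longer proofs are in the Appendix.

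## II. Problem Setup

### A. DC Power Flow

A network is a connected multigraph $(\mathcal V,\mathcal E^0)$ with $m\ge2$ links. Link $i$ has weight $w_i>0$, reactance $r_i=1/w_i$, and capacity $c_i>0$. Put $W:=\max_i w_i/\min_i w_i$.

A supply-demand vector $u$ is *balanced* for a link set if it sums to zero on every connected component. It then induces a unique DC flow. This flow has net outflow $u_v$ at each node $v$, and for some node angles $\phi$, its value on every link $i=(v,v')$ is $w_i(\phi_v-\phi_{v'})$.

A subnetwork that meets the rest of the network in two nodes, and has no supply or demand inside, acts as a single edge with its effective reactance. We call it *cut* if this reactance is infinite, and *intact* otherwise. The next two lemmas will also be applied to graphs reduced in this way.

**Lemma 1.** Let $f$ be the DC flow of $u$ in a graph with $B$ edges. Then $f$ is a sum of at most $B$ path flows whose values add up to $\|u\|$. Each path follows the direction of $f$, from a node with $u_v>0$ to a node with $u_v<0$. In particular, no edge carries more than $\|u\|$. If $u$ has exactly two nonzero entries, all angles in their component lie between the angles of these two nodes.

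*Proof.* Flow runs from higher to lower angles, so its support is acyclic. A maximal directed path in the support starts at a node without inflow and ends at a node without outflow. Subtracting the smallest flow along this path removes an edge from the support and leaves a supply-demand vector in $\operatorname{cube}(u)$. Repeat until no flow remains. For the last claim, every other angle is a weighted average of the neighboring angles. ∎

**Lemma 2.** Let $f$ be the DC flow of $u$ for reactances $r$. Let $r'\ge r$, with infinite entries allowed, let $u'$ be balanced for $r'$, and let $f'$ be its DC flow. Then

$$\max_b|f'_b-f_b|\le\|u'-u\|+2\Delta,\qquad \Delta:=\sum_{b:\,f_b\ne0}\Big(1-\frac{r_b}{r'_b}\Big)|f_b|.$$

*Proof.* Keep the angles of $f$ and change the reactances to $r'$. This gives a DC flow $\tilde f$ for $r'$ with $\sum_b|\tilde f_b-f_b|=\Delta$. Its supply-demand vector $\tilde u$ therefore satisfies $\|\tilde u-u\|\le\Delta$. Now $f'-\tilde f$ is the DC flow of $u'-\tilde u$, so by Lemma 1 its entries are at most $\|u'-u\|+\Delta$ in magnitude. ∎

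### B. Cascading Failure Dynamics and Problem Formulation

A balanced initial vector $p^0$ is given, and we set $u^{-1}:=p^0$. In round $t=0,1,\dots$, the controller picks $u^t\in\operatorname{cube}(u^{t-1})$ that is balanced for $\mathcal E^t$. The active link set then becomes

$$\mathcal E^{t+1}=\{i\in\mathcal E^t:\ |f_i(\mathcal E^t,u^t)|\le c_i\},$$

where $f(\mathcal E^t,u^t)$ is the DC flow. Such a sequence is *admissible*. "Time $t$" means the beginning of round $t$.

An admissible control $(u^0,\dots,u^{N-1})$ is *feasible* if no link fails in round $N-1$. Its *residual load* is $\|u^{N-1}\|$, and $J_N$ is the supremum of the residual loads. This is the problem of [1, Section II-C], with the objective divided by two.

A feasible control can be prolonged by holding its last value. It can also be shortened by deleting any earlier round in which no link fails. Hence $J_N$ has the same value $J$ for all $N>m$. In the problem *without a deadline*, any horizon is allowed and the optimal value is $J$. In the problem *with a deadline*, $N$ is part of the input.

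An *$\alpha$-approximation* is a feasible control whose residual load is at least $1/\alpha$ times the optimal value. All data are rational and written in binary, and "poly" denotes a polynomial in the input length.

### C. The Shape of a Network

**Definition 1.** A *bundle* is a nonempty set of parallel links. A *corridor* is a series connection of one or more bundles. A *shape* is a connected multigraph $H$ without loops, with $B$ edges and with disjoint nonempty node sets $\mathcal V_+$ and $\mathcal V_-$. It is *two-terminal* if both sets are singletons.

A network *has shape $H$* if it is obtained by replacing every edge of $H$ with a corridor, and $p^0$ is nonnegative on $\mathcal V_+$, nonpositive on $\mathcal V_-$, and zero elsewhere.

**Definition 2.** $\beta(H)$ is the largest size, over all $s\in\mathcal V_+$ and $d\in\mathcal V_-$, of an inclusion-minimal set of edges of $H$ separating $s$ from $d$.

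Every network with $p^0\neq0$ has a shape, for instance its own graph. Fixing $H$ bounds neither the number of nodes nor the number of links of the network.

**Example 1.** The parallel networks of [1] have a single edge as their shape, and $\beta=1$. Two parallel edges between $s$ and $d$ form the shape of a *ring*, and $\beta=2$. The network in [1, Fig. 2(b)] has this shape. The Wheatstone bridge has $\beta=3$.

### D. Main Results

**Theorem 1.** Consider the problem without a deadline. Given $H$ and a network of shape $H$, one can compute in polynomial time a constant control that is

1. a $\beta(H)$-approximation, if $H$ is two-terminal;
2. a $B$-approximation, and hence an $m$-approximation, for every $H$;
3. optimal, if $\beta(H)=1$.

**Theorem 2.** Fix a shape $H$ and $\varepsilon\in(0,1)$. There is a constant $C=C(H,\varepsilon)$ with the following property. For networks of shape $H$ without a deadline, a feasible control with residual load at least $(1-\varepsilon)J$ can be computed in time $m^{C\log^2(mW)}\cdot\mathrm{poly}$. This control is constant from round $C\log^2(mW)$ on.

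ETH asserts that, for some $c>0$, satisfiability of 3-CNF formulas in $n$ variables cannot be decided in time $O(2^{cn})$ [8].

**Theorem 3.** Fix a shape $H$ and a ratio $1\le\alpha<\beta(H)$. The following hold for networks of shape $H$ without a deadline, even if $p^0$ has only two nonzero entries.

1. Computing an $\alpha$-approximation is NP-hard.
2. Under ETH, it cannot be done in time $m^{o(\log^2m)}\cdot\mathrm{poly}$, even if $W\le m$.
3. There are arbitrarily large networks with $W\le m$ in which every $\alpha$-approximation sheds load in a round $t=\Omega(\log^2m)$.

Thus, for a fixed two-terminal shape and polynomially bounded $W$, ratios $\alpha\ge\beta(H)$ take polynomial time. For every fixed $1<\alpha<\beta(H)$, time $m^{O(\log^2m)}\cdot\mathrm{poly}$ suffices, and under ETH the order of the exponent cannot be improved.

**Theorem 4.**

1. There is a constant $c_0$ such that the following holds for every $\varepsilon\in(0,1)$. Without a deadline, computing an $m^{1-\varepsilon}$-approximation is NP-hard for series-parallel networks with one supply node, one demand node, and $W\le m^{c_0}$.
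2. With a deadline, computing a $2^m$-approximation is NP-hard for every fixed shape $H$ with $\beta(H)\ge2$.

## III. Constant Control

### A. Bundles

Label the links of a bundle $0,\dots,\ell$ in nondecreasing order of $\theta_j:=c_j/w_j$. All active links see the same angle difference, and link $j$ fails when this difference exceeds $\theta_j$. So the active set of an intact bundle is always of the form $\{j,\dots,\ell\}$, as in [1, Lemma 2]. We call this *state $j$*. Its reactance and its *limit* are

$$r_j:=\frac1{w_j+\dots+w_\ell},\qquad \kappa_j:=\frac{\theta_j}{r_j}.$$

A flow of magnitude $x$ causes the transition

$$j\ \longmapsto\ \min\{j'\ge j:\ \theta_{j'}\ge x\,r_j\},\tag{1}$$

and cuts the bundle if the set is empty. The state is unchanged exactly when $x\le\kappa_j$.

Conversely, any numbers $0<r_0<\dots<r_\ell$ and $0<\theta_0\le\dots\le\theta_\ell$ are realized by the bundle with

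$$w_j=\frac1{r_j}-\frac1{r_{j+1}},\qquad c_j=w_j\theta_j,\qquad\text{where } \frac1{r_{\ell+1}}:=0.\tag{2}$$

**Lemma 3.**

(a) A bundle in a state at most $j$ stays in such a state as long as its flow is at most $\kappa_j$.

(b) If a flow $x$ takes a bundle from state $j$ to state $j'\ge j$, then $\kappa_{j'}\ge x\,r_j/r_{j'}$.

*Proof.* For (a), if $i\le j$ and $x\le\kappa_j$, then $x r_i\le\kappa_jr_j=\theta_j$. Part (b) restates $\theta_{j'}\ge xr_j$. ∎

The *rating* of a bundle is $\max_j\kappa_j$. The rating of a corridor is the smallest rating of its bundles. By Lemma 3(a), a corridor whose flow never exceeds its rating is never cut. In a round without failures, every corridor carries at most its rating.

### B. The Widest Path

Let $\lambda$ be the maximum, over $s\in\mathcal V_+$, $d\in\mathcal V_-$ and $s$–$d$ paths $P$ in $H$, of

$$\min\{p^0_s,\ -p^0_d,\ \text{smallest rating on }P\}.$$

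It is computed by a widest path algorithm.

*Proof of Theorem 1.* Take a maximizer $(s,d,P)$ and hold the control $\lambda(\mathbf e_s-\mathbf e_d)$. By Lemma 1, no corridor ever carries more than $\lambda$, so $P$ remains intact and the control remains admissible. Failures stop within $m$ rounds. The control is therefore feasible, with residual load $\lambda$.

Now consider the last round of any feasible control. Each of the at most $B$ paths given by Lemma 1 has value at most $\lambda$. So $J\le B\lambda$, which proves part 2.

For part 1, if $\lambda=p^0_s$, then $J=\lambda$. Otherwise, the corridors of rating at most $\lambda$ meet every $s$–$d$ path, and so they contain a minimal cut. The residual load crosses this cut, which gives $J\le\beta(H)\lambda$.

For part 3, let $e$ be an edge on a path $P$ from $s\in\mathcal V_+$ to $d\in\mathcal V_-$. The edge $e$ and the edges outside $P$ together separate $s$ from $d$. A minimal separating subset must contain $e$ and has size one, so $e$ is a bridge. By Lemma 1, DC flows use only bridges. The flow on a bridge is determined by $u$ alone.

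Solve the ordinary maximum flow problem on $H$, with the ratings as capacities and with $u\in\operatorname{cube}(p^0)$. Its value is at least $J$. If its optimal $u$ is held constant, no corridor ever exceeds its rating, so this control is feasible. ∎

## IV. An Approximation Scheme via Horizon Reduction

The next result says that a load which has survived long enough can be made permanent at a small cost. The given control need not be part of a feasible one.

**Proposition 1.** Fix a shape $H$ and a rational $\delta\in(0,1/4)$. There is an explicit $K=O(\log^2(mW))$ such that the following holds in every network of shape $H$. Any admissible sequence $u^0,\dots,u^K$ can be converted in polynomial time into a feasible control that is constant from round $K$ on and has residual load at least $(1-4\delta)\|u^K\|$.

The proof, in Appendix A, finds a stretch of $O(\log(mW))$ rounds during which the corridor reactances barely change. During this stretch, every bundle with substantial flow reaches a state that can hold almost all of that flow. We return to the start of the stretch and shed slightly more load. By Lemma 3(a), these states then act as barriers.

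*Proof of Theorem 2.* Take a rational $0<\delta\le\varepsilon/5$. Let $V$ be the supremum of $\|u^K\|$ over admissible sequences. Prolonging or truncating a feasible control shows that $V\ge J$.

We approximate $V$ by the state aggregation of [1, Section IV], applied to corridors. For a given active link set, each corridor flow is linear in the control. The failures in a corridor are determined by which of at most $2m+1$ intervals contains its signed flow. So there are at most $(2m+1)^{BK}$ choices of intervals for rounds $0,\dots,K-1$. Each choice determines the active link sets and defines a system of linear constraints, some of them strict, on $(u^0,\dots,u^K)$. The objective $\|u^K\|$ is linear on $\operatorname{cube}(p^0)$.

Linear programming finds a solution of each solvable system. It also finds a maximizer of the objective when the strict inequalities are relaxed. The combination of these two points with coefficients $\delta$ and $1-\delta$ solves the original system, and attains at least $1-\delta$ times its supremum.

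The best of these combinations has $\|u^K\|\ge(1-\delta)V$. Proposition 1 converts it into a feasible control with residual load at least $(1-5\delta)J$. ∎

**Remark 1.** In the simulations of [1, Section VI-B], additional rounds soon stop helping, and this is attributed to the small number of cycles. Theorem 2 is a worst-case statement in that direction. It bounds the rounds in which load is shed; failures may continue afterwards. Our constant $C$ is $(B/\varepsilon)^{O(B)}$.

## V. Lower Bounds

### A. Counters and Locks

By (2), a bundle can be specified through its reactances and limits. A *counter* is a bundle with increasing reactances such that $\kappa_j\le1$ and $r_{j+1}\ge r_j/\kappa_{j+1}$ for all $j$. These conditions give $\theta_j\le r_j\le\theta_{j+1}$, so the bundle exists. By (1), a flow $x\le1$ advances a counter by exactly one state if $x>\kappa_j$, and otherwise leaves it unchanged. Advancing from the last state cuts it.

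Let $\psi$ be a 3-CNF formula in $n$ variables, without repeated clauses. For an integer $k\ge1$ and a rational $\gamma\in(0,1/2]$, put

$$T=2k,\quad a=2^{\lceil n/k\rceil}-1,\quad D=T^2(a+1),\quad q=1+\frac{\gamma}{2DT},\quad x_0=q^{-D}.$$

Since $q^{DT}\le e^{\gamma/2}\le1+\gamma$, we have

$$x_0^{-T}\le2,\qquad x_0\ge1-\gamma\ge\tfrac12.\tag{3}$$

A round is *active* for a corridor if its flow $x$ lies in $(x_0,1]$. The *level* of such a round is $\lceil\log_q(x/x_0)\rceil\in[D]$.

**Lemma 4.** For every rational $\rho\ge4$ there is a corridor, called a *lock*, whose intact states are either *shut* or *open*, with the following properties.

(a) Its number $g$ of bundles and its number of links are polynomial in $n,k,a$, and do not depend on $\gamma$ or $\rho$. Its weights lie in $[\gamma/(3DT\rho),1]$. It can be built in time polynomial in $n,k,a$ and the bit lengths of $\gamma$ and $\rho$.

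(b) Its reactance is $R$ when shut and $\rho+R$ when open, where $R\in(0,2g]$ depends on the state. Neither $R$ nor the response to a given flow sequence depends on $\rho$.

(c) A flow of at most $x_0$ leaves it unchanged, and a flow above $1$ cuts it. If no flow exceeds $1$, it is shut until $T$ active rounds have been completed, and it is cut once $T+1$ have been completed.

(d) If $\psi$ is unsatisfiable, no flow sequence opens it.

(e) If $\psi$ is satisfiable, there are levels $\ell_1>\dots>\ell_T$ such that it is open after $T$ active rounds with these levels, provided no flow has exceeded $1$.

The proof is in Appendix B. One bundle adds up the levels that it sees, and so requires them to be high. The other bundles are cut by certain combinations of high levels. Only a satisfying assignment meets both requirements.

### B. Networks of a Fixed Shape

Fix $H$ with $\beta:=\beta(H)\ge2$, and take a minimal $s$–$d$ cut with edges $1,\dots,\beta$. By minimality, deleting these edges leaves exactly two components, and each of the edges joins them. Put $p^0=\beta(\mathbf e_s-\mathbf e_d)$. A control is then a non-increasing sequence of loads $z^t\le\beta$.

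Every edge outside the cut becomes one link with weight $1$ and capacity $\beta$. These links never fail.

Corridor $i\in[\beta]$ starts with a *balancing link* of capacity $\beta$, defined as follows. Impose a unit flow across each cut edge, from the side of $s$ to the side of $d$, and take the DC flows within the two sides. Let $\Delta_i$ be the angle drop from $s$ to edge $i$ plus the angle drop from edge $i$ to $d$. The balancing link has reactance $\xi_i:=1+\max_j\Delta_j-\Delta_i$. Since $\Delta_i+\xi_i$ does not depend on $i$, uniqueness of the DC flow gives:

> **(S)** If the remaining parts of the $\beta$ corridors have equal finite reactances, then under load $z$ each corridor carries exactly $z/\beta$.

Let $L$ be a positive even integer, and take $k=L^2/2$, so that $T=L^2$. We divide the first $T$ rounds into $L$ phases of $L$ rounds. Put

$$Q=\lceil4\beta/\gamma\rceil,\qquad A_1=B+\max_i\xi_i+2g+2L+2L\beta^L,\qquad A_{h+1}=2Q^{\beta+1}A_h.$$

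State $j$ of a counter is called *waiting* if it has reactance $x_0^{-j}$ and limit $x_0$. The rest of corridor $i$ consists of the following parts in series.

- For each $h\in[L]$, a counter called *trap $h$*. It begins with $(h-1)L$ waiting states. These are followed by $L$ *running* states, with reactances $2\beta,2\beta^2,\dots,2\beta^L$ and limit $1/\beta$. Its *final* state has reactance $Q^iA_h$ and limit $1$.
- For each $h\in[L-1]$, a counter called *shield $h$*. It has $hL$ waiting states, followed by a *final* state with reactance $(Q^{\beta+1}-Q^i)A_h$ and limit $1$.
- A lock with $\rho=(Q^{\beta+1}-Q^i)A_L$. It serves as shield $L$, and is called final when it is open.

The counter conditions follow from (3). The final reactances of trap $h$ and shield $h$ depend on $i$, but their sum does not. A trap that finishes without its shield destroys the equal sharing of the load.

**Proposition 2.** If $\psi$ is satisfiable, then $J\ge\beta(1-\gamma)$. If $\psi$ is unsatisfiable, then $J\le1+\gamma$. Moreover, every feasible control with residual load above $1+\gamma$, prolonged by holding its last value, satisfies $z^T<z^{T-1}$.

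*Proof.* Corridors that have seen the same flows, all at most $1$, are in the same states. By (S), the flows therefore remain equal as long as the locks are intact and, for every $h$, trap $h$ is final exactly when shield $h$ is.

*A good control.* Suppose $\psi$ is satisfiable. With the levels from Lemma 4(e), use $z^t=\beta x_0q^{\ell_{t+1}}$ for $t<T$, and then $z^T=\beta x_0$. By induction, each of the first $T$ rounds has equal corridor flows and is active. These flows exceed $x_0\ge1/\beta$, so trap $h$ and shield $h$ both become final at time $hL$. In round $T$ every corridor carries $x_0$, and no link fails. Hence $J\ge\beta x_0\ge\beta(1-\gamma)$.

*An arbitrary control.* Now let $\psi$ be arbitrary. Take a feasible control with residual load above $1+\gamma$, and hold its last value forever. Then $z^t\in(1+\gamma,\beta]$ for all $t$, and $s$ and $d$ remain connected forever. We claim that the locks are open at time $T$.

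Let $\tau$ be the number of rounds $t<T$ with $z^t>\beta x_0$. These are the first $\tau$ rounds. Put $h=\min\{L,\lfloor\tau/L\rfloor+1\}$. Then $\tau\ge(h-1)L$, and $\tau<hL$ unless $\tau=T$.

By induction, the corridor flows in every round $t<hL$ equal $z^t/\beta\in(1/\beta,1]$. Indeed, under these flows:

- For $h'<h$, trap $h'$ and shield $h'$ become final together at time $h'L$.
- Trap $h$ starts running at time $(h-1)L$. It becomes final at time $hL$, whether or not the intervening rounds are active.
- The later traps, and the shields $h'$ with $h\le h'<L$, are still waiting at time $hL$.
- The locks are shut before time $hL$. They are also shut at time $hL$ unless $\tau=T$.

At time $hL$ the locks are all in the same state, and they are not cut because $s$ and $d$ are connected. If they are open, then $\tau=hL=T$ and the claim holds. Suppose they are shut.

The choice of $A_h$ gives $A_1+\sum_{h'<h}Q^{\beta+1}A_{h'}\le A_h$. Hence corridor $i$ has reactance at least $Q^iA_h$, and it lies on an $s$–$d$ path of total reactance at most $2Q^iA_h$ that avoids the other cut edges. No trap is running, so a corridor carrying at most $x_0$ does not change.

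Let $i$ be the smallest index of an intact corridor. By Lemma 1, the angle difference between $s$ and $d$ is at most $2\beta Q^iA_h$, and so is the angle difference across any intact corridor. The corridors $j>i$ therefore carry in total at most

$$2\beta\sum_{j>i}Q^{i-j}\le\frac{4\beta}{Q}\le\gamma\le x_0.$$

They do not change. Corridor $i$ carries more than $1$, and is cut. Repeating this argument cuts all $\beta$ corridors, which is a contradiction. The claim follows.

By Lemma 4(d), $\psi$ is satisfiable. This proves the bound $J\le1+\gamma$ for unsatisfiable $\psi$. Finally, (S) applies in round $T$. If $z^T>\beta x_0$, this round would be active and would cut all the locks. So $z^T\le\beta x_0<z^{T-1}$. ∎

*Proof of Theorem 3.* Choose $\gamma$ with $\beta(1-\gamma)>\alpha(1+\gamma)$. By Proposition 2, an $\alpha$-approximation has residual load above $1+\gamma$ if and only if $\psi$ is satisfiable.

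For part 1, take $L=2n$. Then $a=1$, and the network can be built in polynomial time.

For part 2, take $L=2\lceil n^{1/3}\rceil$. Then $a$, $g$, $D$ and the largest reactance $r_{\max}$ of a bundle state are all $2^{O(n^{1/3})}$. In every bundle, $r_0\ge1$ and consecutive reactances differ by a factor of at least $q$. By (2), all weights lie between $(1-1/q)/r_{\max}$ and $1$. So $m$, $W$ and the construction time are $2^{O(n^{1/3})}$.

To arrange $W\le m$, put $M=\lceil\sqrt W\rceil$. Each lock contains a link of weight $1$ and capacity $1$ that forms a bundle by itself (Appendix B). Replace it with $M$ bundles in series, each made of $M$ links of weight $1$ and capacity $1/M$. This changes neither the behavior of the lock nor $W$. Now $W\le m\le2^{O(n^{1/3})}$. An algorithm with running time $m^{o(\log^2m)}\cdot\mathrm{poly}$ would decide $\psi$ in time $2^{o(n)}$, contradicting ETH.

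For part 3, use the same networks with satisfiable formulas. Every $\alpha$-approximation sheds load in round $T=L^2=\Omega(\log^2m)$. ∎

**Remark 2.** The two logarithmic factors have the same origin in the upper and lower bounds. The reactance of a corridor can change substantially about $\log W$ times. A bundle whose reactance is still negligible can prepare each change for about $\log W$ rounds.

### C. Unrestricted Shapes and Deadlines

The reactances $Q^iA_h$ are exponential in $\beta$. To prove Theorem 4(1) with polynomially bounded $W$, we attach many locks along a line, so that the first shut lock draws almost all of the flow. The locks can then be opened one after another. For Theorem 4(2), the deadline takes over the role of the traps. The two constructions are in Appendices C and D.

## VI. Conclusions and Future Work

Without a deadline, the worst-case approximability of cascade control between one supply node and one demand node is governed by the largest minimal cut. Multi-round control can outperform constant control by a factor arbitrarily close to $\beta(H)$. Unless P = NP, no polynomial-time algorithm guarantees a better constant ratio than constant control does. On a fixed shape with polynomially bounded $W$, almost the whole gain can be obtained in quasi-polynomial time, with an exponent that is optimal under ETH when $\beta(H)\ge2$.

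For shapes with several supply or demand nodes and $\beta(H)\ge2$, we locate the polynomial-time threshold only between $\beta(H)$ and $B$. Determining it is a natural next problem. Our lower bounds use finely tuned capacities and, for fixed shapes, many parallel links. We have not examined whether the thresholds persist under stochastic outage rules such as those in [2], [3].

## Appendix: Proofs

### A. Proof of Proposition 1

Put

$$\mu=\frac{\delta}{3B},\qquad\eta=\mu^{B+1},\qquad L=\lfloor\log_{1+\delta}(mW)\rfloor+1,\qquad t_1=B\big(\lfloor\log_2(mW)\rfloor+1\big),$$

$$M=\lfloor\log_{1+\eta}(2B)\rfloor+B\big(\lfloor\log_{1+\eta}(m^2W)\rfloor+1\big),\qquad K=t_1+(M+1)L.$$

For fixed $B$ and $\delta$, we have $K=O(\log^2(mW))$.

Reactances never decrease. While it is intact, a bundle can increase its reactance by a total factor of at most $mW$, and a corridor by a total factor of at most $m^2W$.

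If $\|u^K\|\le\lambda$, return the widest path control of Section III-B. From now on, assume $\|u^K\|>\lambda$. Then $p^0\neq0$, so $\lambda>0$.

*Step 1: the load soon becomes comparable to $\lambda$.* Suppose $\|u^t\|>2B\lambda$. By Lemma 1, some path carries more than $2\lambda$. Both its endpoints satisfy $|p^0_v|>2\lambda$, so it contains a corridor of rating at most $\lambda$.

Fix in advance one bundle of smallest rating in each corridor. By Lemma 3(b), the chosen bundle of this corridor either more than doubles its reactance or is cut. There are at most $t_1$ such events in total. Since the load is non-increasing,

$$\lambda<\|u^t\|\le2B\lambda\qquad\text{for }t_1\le t\le K.$$

*Step 2: a quiet stretch.* Let $r_b^t$ be the reactance of corridor $b$ at time $t$. Among the $M+1$ times $t=t_1+iL$ with $0\le i\le M$, at least one satisfies

$$\|u^t\|\le(1+\eta)\|u^{t+L}\|,\qquad r_b^{t+L}\le(1+\eta)\,r_b^t\quad\text{for all }b.\tag{4}$$

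Indeed, the first condition fails at most $\lfloor\log_{1+\eta}(2B)\rfloor$ times. For each $b$, the second fails at most $\lfloor\log_{1+\eta}(m^2W)\rfloor+1$ times, counting the stretch in which $b$ is cut.

Fix such a $t$. Let $f$ be the vector of corridor flows in round $t$, and put $z=\|u^t\|$.

*Step 3: heavy and light corridors.* One of the $B+1$ disjoint intervals $(\mu^{j+1}z,\mu^jz]$, for $0\le j\le B$, contains none of the numbers $|f_b|$. For this $j$, put $\sigma=\mu^j$. Every corridor is then either *heavy*, with $|f_b|>\sigma z$, or *light*, with $|f_b|\le\mu\sigma z$. Note that $\eta\le\mu\sigma$.

Consider any reactances $r'\ge r^t$ such that $r'_b\le(1+\eta)r_b^t$ for all heavy $b$. The light corridors may have arbitrarily large reactance, or be cut. Let $u'$ be balanced for $r'$, with $\|u'-u^t\|\le B\mu\sigma z$, and let $f'$ be its DC flow.

Each term of $\Delta$ in Lemma 2 is at most $\mu\sigma z$. So every flow changes by at most $3B\mu\sigma z=\delta\sigma z$, and

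$$(1-\delta)|f_b|\le|f'_b|\le(1+\delta)|f_b|\qquad\text{for all heavy }b.\tag{5}$$

By (4), this applies to each of the original rounds $t\le\tau<t+L$, because $\|u^\tau-u^t\|=\|u^t\|-\|u^\tau\|\le\eta z$.

*Step 4: barriers.* Take a bundle in a heavy corridor $b$. By (4), it is still intact at time $t+L$. Since $(1+\delta)^L>mW$, its reactance grows by a factor of at most $1+\delta$ in some round of the stretch. Call its state $j$ after that round its *barrier*. By Lemma 3(b) and (5),

$$\kappa_j\ge\frac{1-\delta}{1+\delta}\,|f_b|.\tag{6}$$

The barrier lies between the states of the bundle at times $t$ and $t+L$.

*Step 5: the new control.* Decompose $f$ into paths by Lemma 1, and discard all paths that use a light corridor. Let $u'$ be the supply-demand vector of the remaining paths. Then $u'\in\operatorname{cube}(u^t)$ and $\|u'-u^t\|\le B\mu\sigma z$. Moreover, $u'$ is balanced whenever all heavy corridors are intact. Put

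$$\bar u=\frac{1-\delta}{(1+\delta)^2}\,u',$$

and use the control $u^0,\dots,u^{t-1},\bar u,\bar u,\dots$.

We show by induction that no bundle in a heavy corridor ever passes its barrier. This holds at time $t$. Suppose it holds at some time from $t$ on. Then every heavy corridor has reactance at most $r_b^{t+L}\le(1+\eta)r_b^t$. So $\bar u$ is admissible, and (5) applies to $u'$. By linearity, the flow of $\bar u$ through a heavy corridor $b$ is at most $\frac{1-\delta}{1+\delta}|f_b|$. By (6) and Lemma 3(a), the claim holds after one more round.

The control is thus admissible forever, and failures stop within $m$ further rounds. Its residual load is

$$\|\bar u\|\ge(1-\delta)^3(1-\delta/3)\,z\ge(1-4\delta)\|u^K\|.$$

All steps take polynomial time. ∎

### B. Proof of Lemma 4

After adding dummy variables, divide the variables into $k$ groups of size $\lceil n/k\rceil$. An assignment is then a vector $(v_1,\dots,v_k)\in\{0,\dots,a\}^k$.

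Put $o_\tau=D+1-\tau(a+1)$ for $\tau\in[T]$. Write the level of the $\tau$-th active round as $\ell_\tau=o_\tau+y_\tau$, where $y_\tau$ is an integer, possibly negative. The *encoding* of an assignment is given by

$$y_{2j-1}=v_j,\qquad y_{2j}=a-v_j\qquad(j\in[k]).$$

The levels of an encoding lie in $[D]$, decrease strictly, and add up to $S:=\sum_\tau o_\tau+ka$. Since $S\ge T\big(D+1-T(a+1)\big)=(T-1)D+T$, we have

$$(T-1)D<S\le TD.\tag{7}$$

The lock is the series connection of the following bundles.

- The *fuse* is a single link with weight $1$ and capacity $1$.
- The *timer* is a counter with states $0,\dots,T$, reactances $x_0^{-j}$, and limits $x_0$. It is cut in the $(T+1)$-st active round.
- The *key* has states $0,\dots,S$. State $j<S$ has reactance $q^j$ and limit $x_0$, so $\theta_j=x_0q^j$. State $S$ has reactance $\rho$ and limit $1$. By (1), (3) and (7), an active round of level $\ell$ takes state $j$ to state $\min\{j+\ell,S\}$.
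- The *guards* are described next.

Consider a conjunction of conditions $y_\tau\ge v$, on distinct indices $\tau$, with $0\le v\le a+1$. Put $\chi_\tau=o_\tau+v$ for each of these conditions, and $\chi_\tau=1$ for the other indices. The guard of the conjunction is the counter with states $j=0,\dots,T-1$, reactances $x_0^{-j}$, and limits $x_0q^{\chi_{j+1}-1}\in[x_0,1]$.

Under flows of at most $1$, this guard leaves state $j$ exactly in an active round of level at least $\chi_{j+1}$. So it survives the first $T-1$ active rounds. It is cut after the $T$-th if and only if its conjunction holds. We include a guard for each of the following conjunctions.

- **(G1)** $y_\tau\ge a+1$, for each $\tau\in[T]$.
- **(G2)** $y_{2j-1}\ge v$ and $y_{2j}\ge a+1-v$, for each $j\in[k]$ and $v\in[a]$.
- **(G3)** $y_{2j-1}\ge v_j$ and $y_{2j}\ge a-v_j$ for all $j\in I$. There is one such guard for each clause and each partial assignment $(v_j)_{j\in I}$ that falsifies it, where $I$ is the set of at most three groups meeting the clause.

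An intact lock is open if the key is in state $S$, and shut otherwise.

There are $g=O(ka+n^3a^3)$ bundles, each with at most $TD+1$ links. All their reactances lie in $[1,2]$, except that of the last state of the key. Consecutive reactances differ by a factor of at least $q$, and $1-1/q\ge\gamma/(3DT)$. Together with (2), this gives (a) and (b).

All limits are at least $x_0$. By (7), the key needs at least $T$ active rounds to reach state $S$. Together with the behavior of the fuse, the timer and the guards, this gives (c).

For (d), suppose that the lock is open. Then no flow has exceeded $1$, and by (c) exactly $T$ active rounds have occurred. The key gives $\sum_\tau y_\tau\ge ka$.

The guards (G1) are intact, so $y_\tau\le a$ for all $\tau$. It follows that $y_{2j-1}+y_{2j}\le a$ for each $j$. This is immediate if $y_{2j-1}\le0$, and otherwise it follows from the guard (G2) with $v=y_{2j-1}$.

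Hence every pair adds up to exactly $a$, and both its entries lie in $\{0,\dots,a\}$. So $y$ encodes an assignment. For an encoding, a conjunction (G3) holds exactly when the assignment extends $(v_j)_{j\in I}$. All these guards are intact, so the assignment satisfies $\psi$.

For (e), the encoding of a satisfying assignment brings the key to state $S$, leaves the timer intact, and satisfies none of the conjunctions. ∎

### C. Proof of Theorem 4(1)

A *fan* with $F$ rungs has a path $v_1,\dots,v_F$, called the rail, and a further node $d$. The rail links have reactance $A$ and capacity $1$. Each $v_i$ is joined to $d$ by a two-terminal subnetwork, called rung $i$. The terminals of the fan are $v_1$ and $d$. A fan is series-parallel if its rungs are.

Let a fan carry a flow $z\le1$, and measure angles relative to $d$. The rail never fails, and by Lemma 1 its angles are nonnegative. If rung $i$ has reactance at most $R$, then the angle at $v_i$ is at most $zR$. Consequently,

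$$\text{the rungs after }i\text{ carry at most }zR/A\text{ in total, and every rail angle is at most }z(FA+R).\tag{8}$$

*A slow fuse.* Let $F\ge4$ and put $\bar c=2/F$. Take $k=n$ and $\gamma=1/(2F)$ in Lemma 4. A *slow fuse* is a fan with $T+1$ rungs and rail reactance $1/\bar c$. Each rung is one link of reactance $1$ and capacity $\bar c$.

Under a flow $x\le1$, the rungs after the first intact one carry at most $\bar cx$ in total, by (8). So a slow fuse has the following properties.

- It loses at most one rung per round, and therefore survives any $T$ rounds.
- It does not change if $x\le\bar c$.
- If it does not change, then $x(1-\bar c)\le\bar c$, and hence $x\le2\bar c$.
- While it is intact, its reactance is at most $(T+1)/\bar c$.

*The network.* Put

$$R=2g+\frac{T+1}{\bar c},\qquad\zeta=\frac{1-1/q}{2},\qquad A=\frac{2R}{\zeta},\qquad\rho=\frac{2F(FA+R)}{\zeta}.$$

By (3), we have $\zeta\le\bar c\le\frac12\le x_0^F$.

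The network is a fan with $F$ rungs and rail reactance $A$, with $p^0=\mathbf e_{v_1}-\mathbf e_d$. Rung $i$ is a slow fuse in series with a lock with parameter $\rho$. All capacities of this lock are multiplied by $x_0^{i-1}$, so Lemma 4 holds for it with all flows scaled by the same factor.

Suppose that rung $i$ is the first rung that is intact and has a shut lock. Its reactance is at most $R$, and every earlier rung has reactance at least $\rho$. By (8), the later rungs carry at most $\zeta z/2$ in total, and so do the earlier ones. Thus

$$\text{rung }i\text{ carries at least }(1-\zeta)z,\text{ and the other rungs carry at most }\zeta z\text{ in total.}\tag{9}$$

*Unsatisfiable $\psi$.* No lock ever opens. Consider the last round of a feasible control with residual load $z>0$. By (9), the first intact rung carries at least $z/2$. Its slow fuse does not change, so $z\le4\bar c$. Hence $J\le8/F$.

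*Satisfiable $\psi$.* For $i=1,\dots,F$ in turn, apply the $T$ loads $x_0^{\,i}q^{\ell_1},\dots,x_0^{\,i}q^{\ell_T}$. They lie in $(x_0^{\,i},x_0^{\,i-1}]$, so the whole sequence is decreasing.

By (9), under such a load $z$, rung $i$ carries a flow in $(z/q,z]$. This flow has the intended level. Every other rung carries at most $\zeta$, and does not change. After these $T$ rounds, lock $i$ is open and its slow fuse is intact.

When all locks are open, apply the load $z=1/2$. All rung reactances now lie in $[\rho,\rho+R]$. Some rung carries at most $z/F$, so every rail angle is at most $z\big((\rho+R)/F+FA\big)$. Each rung therefore carries at most

$$\frac zF+\frac{z(R+FA)}{\rho}\le\frac{2z}{F}\le\bar c.$$

No link fails. Hence $J\ge1/2$.

*The gap.* The two bounds differ by the factor $F/16$. The number of links satisfies $\max\{F,n\}\le m\le F\,P(n)$, for a polynomial $P$ with positive integer coefficients that does not depend on $F$. Choose $F=(17P(n))^{\lceil1/\varepsilon\rceil}$. Then $m^{1-\varepsilon}\le F^{1-\varepsilon}P(n)\le F/17$, so an $m^{1-\varepsilon}$-approximation decides $\psi$.

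The construction takes polynomial time. By Lemma 4(a), $W$ is bounded by a fixed polynomial in $F$ and $n$. So $W\le m^{c_0}$ for an absolute constant $c_0$. ∎

### D. Proof of Theorem 4(2)

Use the minimal cut, the vector $p^0$, the links outside the cut, and the balancing links of Section V-B. Take $k=n$, $\gamma=1/2$, and the deadline $N=T+1$. Let $\mu\in(0,1/2)$ be rational.

The rest of corridor $i$ is a counter in series with a lock. The counter has states $0,\dots,T$ with reactances $\mu^{-j}$. All its limits are $\mu$, except that state $T$ has limit $1$ in corridor 1. The lock of corridor 1 has $\rho=4$. The other locks have $\rho=R/\mu$, where

$$R:=B+\xi_1+\mu^{-T}+2g+4.$$

By (S), the corridor flows are equal in rounds $0,\dots,T-1$ under every control.

Suppose $\psi$ is unsatisfiable, and consider a control with $z^T>\beta\mu$. At time $T$ every counter is in state $T$. The locks are all in the same state, and they are not cut because $z^T>0$. So they are all shut. By (S), corridor 2 carries more than $\mu$ in round $T=N-1$, and its counter fails. The control is therefore infeasible. Hence $J_N\le\beta\mu$.

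Suppose $\psi$ is satisfiable. Open all locks during the first $T$ rounds, using the loads from the proof of Proposition 2, and then set $z^T=1/2$. Every counter is in state $T$. Corridor 1 lies on an $s$–$d$ path of reactance at most $R$, so every other corridor carries at most $\mu$. Corridor 1 carries at most $1/2\le x_0$. No link fails, and hence $J_N\ge1/2$.

The number $m$ of links does not depend on $\mu$. Taking $\mu=2^{-m}/(4\beta)$ gives a gap of $2^{m+1}$, with data of polynomial bit length. ∎
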